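\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\bar{\mathcal{N}}}
\newcommand{\rB}{\rho_{\mathcal{B}}}
\newcommand{\rC}{\rho_{\mathcal{C}}}
\DeclareMathOperator{\spn}{span}

\title{Beyond Dources and Dinks: Path Inequalities for the Identifiability of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Excitation and Measurement Patterns (EMP) that make a linear dynamic network generically identifiable, when its topology is a Directed Acyclic Graph (DAG) and all its modules are unknown. It is known that such an EMP must cover all nodes, excite the sources and dources, and measure the sinks and dinks. We show that these requirements follow from a family of inequalities between numbers of vertex-disjoint paths, which are necessary for every DAG. The inequalities are also sufficient for a class of EMPs that we call thin. For example, an EMP is thin if each unexcited node has one out-neighbor and is measured together with its in-neighbors; its validity can then be decided in deterministic polynomial time. We also prove a necessary condition on pairs of nodes. It completes the characterization when the unexcited nodes have disjoint closed in-neighborhoods and the unmeasured nodes have disjoint closed out-neighborhoods.
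\end{abstract}

\section{Introduction}

The subject of this work is the identifiability of dynamic networks in the framework of \cite{vdh}, where the nodes of a known directed graph carry signals and its edges carry unknown transfer functions, called modules. Some nodes are excited and some are measured. One asks whether the transfer matrix between these two sets determines the modules.

When all nodes are excited, the answer was given in \cite{hgb}: the out-neighbors of each node must have vertex-disjoint paths to the measured nodes. A dual statement holds when all nodes are measured. The study of networks with both partial excitation and partial measurement began in \cite{bgh}, which showed that no node can be left both unexcited and unmeasured, and which settled the case of trees. Following \cite{mb}, a choice of excited and measured nodes is called an Excitation and Measurement Pattern (EMP), and it is {\it valid} if it makes the network generically identifiable.

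For Directed Acyclic Graphs (DAG), Mapurunga, Gevers and Bazanella \cite{mgb} found two further types of nodes with special requirements: dources must be excited and dinks must be measured. This is the theorem that we strengthen. In \cite{mgb2} they extended it to all graphs, and showed that sources and dources are the only nodes excited in every valid EMP, and dually. Any further condition must therefore involve several missing excitations or measurements at once.

Some conditions of this kind are known. In \cite{cheng1} the number of modules is compared with the number of entries of the transfer matrix that remain after dependencies due to vanishing minors are removed. Sufficient conditions for DAGs appear in \cite{cheng2}. Legat and Hendrickx characterized {\it local} identifiability by the rank of a Jacobian \cite{lh1}. They derived a necessary condition in terms of assignments of edges to excitations \cite{lh2}, and an exact condition for separable networks that involves parities of collections of paths \cite{lh3}. Hansson \cite{hansson} has since shown that generic local identifiability does not imply generic identifiability, so a Jacobian test alone does not prove that an EMP is valid.

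This paper makes three contributions, all for DAGs whose modules are all unknown. First, we prove that every valid EMP satisfies a family of {\it path inequalities} and a {\it pair condition} (Theorem~\ref{th:nec}). The inequalities imply the theorem of \cite{mgb} and the necessary conditions of \cite{hgb} and \cite{lh2}. They also reject an 8-node network that these results and the count of \cite{cheng1} do not reject.

Second, we prove that the inequalities are necessary {\it and sufficient} for the {\it thin} EMPs of Definition~\ref{def:thin} (Theorem~\ref{th:thin}). This class restricts the way in which signals merge and then branch at unexcited nodes, or dually at unmeasured nodes. It covers full excitation, full measurement and trees, as well as dense DAGs with arbitrarily many unexcited and unmeasured nodes. The conclusion is generic identifiability itself, and not only its local version. The main tools are the theorems of Rado \cite{rado} and of Iwata and Murota \cite{im}.

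Third, we show that the pair condition is exactly what the theorem of \cite{mgb} lacks when the unexcited nodes have disjoint closed in-neighborhoods and the unmeasured nodes have disjoint closed out-neighborhoods (Theorem~\ref{th:pair}). We do not obtain a necessary and sufficient condition for arbitrary EMPs.

Section~\ref{sec:def} fixes the notations and recalls the result of \cite{mgb}. Section~\ref{sec:rank} collects the rank properties that we need. The necessary conditions are proved in Section~\ref{sec:nec} and their converses in Section~\ref{sec:suf}. Section~\ref{sec:emp} applies them to the construction of EMPs, and Section~\ref{sec:con} concludes.

\section{Definitions, Notations and Known Conditions}\label{sec:def}

We consider the network
\[
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t)
\]
on a DAG without isolated nodes, with node set $\cV=\{1,\dots,n\}$ and edge set $\cE$. The entry $G_{lj}(z)$ is an unknown proper stable rational function if $j\to l$ is an edge, and is zero otherwise. The matrices $B$ and $C$ select the excited nodes $\cB$ and the measured nodes $\cC$. We write
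\[
S=I-G,\qquad T=S^{-1},\qquad M=CTB .
\]

\begin{definition}[\cite{hgb,mgb}]\label{def:id}
The network is generically identifiable, and the EMP $(\cB,\cC)$ is \emph{valid}, if the following holds for every rational parametrization $G(P,z)$ consistent with the graph and for almost all $P$: no other network matrix $\tilde G(z)$ consistent with the graph has the same $M(z)$.
\end{definition}

As in \cite{hgb}, each module in such a parametrization has its own parameters, including a free gain, and static gains are a special case. The order of $\tilde G(z)$ is not restricted.

Measuring a source or exciting a sink adds only a known constant row or column to $M$. {\it We therefore regard all sources as measured and all sinks as excited.} These free signals are not listed in examples, and they are not counted in the {\it cardinality} of an EMP, which is its number of excitations and measurements. A valid EMP of least cardinality is {\it minimal}. We use the following notations.
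\begin{itemize}
\item $\cU=\cV\setminus\cB$ and $\cH=\cV\setminus\cC$: the unexcited and the unmeasured nodes;
\item $j_e$ and $l_e$: the tail and the head of an edge $e$;
\item $\cN_j^-$ and $\cN_j^+$: the in-neighbors and the out-neighbors of $j$;
\item $\bN_j^\pm=\cN_j^\pm\cup\{j\}$: the closed neighborhoods;
\item $F_j^-$ and $F_j^+$: the in-neighbors and the out-neighbors of $j$ along the edges of a set $F\subseteq\cE$;
\item $\rB(J)$ and $\rC(J)$: the largest number of vertex-disjoint paths from $\cB$ to $J$, and from $J$ to $\cC$. Paths of length zero are allowed.
\end{itemize}
A set $J$ is {\it linked from $\cB$} if $\rB(J)=|J|$, and {\it linked to $\cC$} if $\rC(J)=|J|$. Reversing all edges and exchanging $\cB$ with $\cC$ transposes $M$, so every statement has a {\it dual}.

An internal node $u$ is a {\bf dource} if $\bN_u^-\subseteq\cN_l^-$ for some node $l$. Sources have this property too. An internal node $h$ is a {\bf dink} if $\bN_h^+\subseteq\cN_j^+$ for some node $j$.

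\begin{theorem}[\cite{mgb}]\label{th:old}
In a valid EMP for a DAG, (1) every node is excited or measured, (2) sources are excited and sinks are measured, and (3) dources are excited and dinks are measured.
\end{theorem}

We add a notion that concerns two nodes.

\begin{definition}
Given nodes $u$ and $h$, possibly equal, form a bipartite graph on disjoint copies of $\bN_u^-$ and $\bN_h^+$. Join $j\in\bN_u^-$ to $l\in\bN_h^+$ whenever $j\to l$ is \emph{not} an edge of the DAG, and in particular when $j=l$. The ordered pair $(u,h)$ is \emph{tied} if this graph is disconnected.
\end{definition}

\section{Directed Acyclic Graphs and their rank properties}\label{sec:rank}

In this section we reduce validity to a question of linear independence, and we derive the dimension formula on which the rest of the paper relies.

From now on $G$ is a complex matrix supported on the edges, and its entries are called weights. The entries of $T$ are integer polynomials in the weights. We call $G$ {\it generic} if its weights are algebraically independent over $\mathbb Q$. Let $b_j$ be row $j$ of $TB$ and let $c_l$ be column $l$ of $CT$, so that $c_lb_j$ is a matrix of rank at most one. A tilde marks the same objects for a second matrix $\tilde G$.

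From $ST=TS=I$ we get, for $u\in\cU$ and $h\in\cH$,
\begin{equation}\label{eq:rel}
\sum_j S_{uj}b_j=0,\qquad \sum_l c_lS_{lh}=0 .
\end{equation}
These identities generate all linear relations among the $b_j$ and among the $c_l$. Indeed, $CTx=0$ if and only if $x=S\zeta$ for some $\zeta$ that vanishes outside $\cH$, and dually.

\begin{lemma}[\cite{vdw,hgb}]\label{lem:link}
For generic $G$ and every $J\subseteq\cV$, the rows $b_j$, $j\in J$, have rank $\rB(J)$, and the columns $c_l$, $l\in J$, have rank $\rC(J)$.
\end{lemma}

Part (1) of the next lemma is the rank test of \cite{lh1}. Products formed from two network matrices, as in part (2), appear in \cite{lh2}. There the two matrices are chosen independently, whereas here they have the same $M$.

\begin{lemma}\label{lem:test}
(1) If the EMP is valid and $G$ is generic, then the matrices $c_{l_e}b_{j_e}$, $e\in\cE$, are linearly independent.\\
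(2) Suppose that the matrices $c_{l_e}\tilde b_{j_e}$, $e\in\cE$, are linearly independent whenever $G$ and $\tilde G$ are both generic and $\tilde M=M$. Then the EMP is valid.
\end{lemma}

\begin{proof}
Since $\tilde T-T=T(\tilde G-G)\tilde T$, we have
\begin{equation}\label{eq:diff}
\tilde M-M=\sum_{j\to l}(\tilde G_{lj}-G_{lj})\,c_l\tilde b_j .
\end{equation}
In particular $\partial M/\partial G_{lj}=c_lb_j$.

(1) If these derivatives are dependent at a generic point, they are dependent everywhere. The Jacobian has its maximal rank on an open subset of $\mathbb R^{\cE}$ of full measure. By the constant rank theorem, each point of this subset lies on a curve along which $M$ is constant. Definition~\ref{def:id} thus fails for static gains.

(2) Let $G$ be generic. The hypothesis with $\tilde G=G$ shows that the Jacobian has rank $|\cE|$. Hence the entries of $M$ generate a field of transcendence degree $|\cE|$ over $\mathbb Q$. If $\tilde G$ is any complex matrix supported on the edges with $\tilde M=M$, its $|\cE|$ weights generate a field that contains this one. So $\tilde G$ is generic, and (\ref{eq:diff}) gives $\tilde G=G$.

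By Chevalley's theorem, the set of complex $G$ that share their $M$ with some $\tilde G\ne G$ is constructible over $\mathbb Q$. It has no generic point, so a nonzero polynomial $\pi$ vanishes on it. Since each module has a free gain, $\pi(G(P,z))$ is a nonzero function of $z$ for almost all $P$. For such $P$, any $\tilde G(z)$ with the same $M(z)$ equals $G(P,z)$ at all but finitely many $z$, and hence identically.
\end{proof}

We shall use the following result; see also \cite[Cor.~2.2]{hi}.

\begin{theorem}[Iwata and Murota \cite{im}]\label{th:im}
Let $L=(x_{\alpha\beta}L_{\alpha\beta})$ be a block matrix, where the $L_{\alpha\beta}$ are matrices over a field $\mathbb K$ with at most two rows and two columns, and the $x_{\alpha\beta}$ are algebraically independent over $\mathbb K$. Then
\[
\dim\ker L=\max\Big\{\sum_\beta\dim Z_\beta-\sum_\alpha\dim\sum_\beta L_{\alpha\beta}Z_\beta\Big\},
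\]
where $Z_\beta$ ranges over the $\mathbb K$-subspaces of the space on which block column $\beta$ acts.
\end{theorem}

The theorem is usually stated for $2\times2$ blocks, as a formula for the rank in terms of subspaces $X_\alpha$ and $Z_\beta$ with $X_\alpha^\top L_{\alpha\beta}Z_\beta=0$. The form above follows by taking each $X_\alpha$ as large as possible and padding smaller blocks with zeros.

Given subspaces $A_l$, $l\in\cV$, of the row space $\mathbb C^d$, define
\[
\delta(A)=\dim\spn\{c_la:\ l\in\cV,\ a\in A_l\}.
\]

\begin{lemma}\label{lem:dim}
(1) For all subspaces $Z_h\subseteq\mathbb C^d$, $h\in\cH$,
\begin{equation}\label{eq:dim}
\delta(A)\le\sum_{l}\dim\Big(A_l+\!\!\sum_{h\in\cH\cap\bN_l^-}\!\!Z_h\Big)-\sum_{h}\dim Z_h .
\end{equation}
(2) Let $d\le2$, and let $\mathbb K\subseteq\mathbb C$ be a field over which the weights of the edges leaving $\cH$ are algebraically independent. Suppose that $f_1,\dots,f_m\in\mathbb K^d$ span $\mathbb C^d$ and that each $A_l$ is spanned by a subset of them. Then equality holds in (\ref{eq:dim}) for some $Z_h$ that are also spanned by subsets of the $f_i$.
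\end{lemma}

\begin{proof}
Let $y$ be an $n\times d$ matrix with rows $y_l$. Then $\sum_lc_ly_l=0$ if and only if $y=S\zeta$, where the rows of $\zeta$ vanish outside $\cH$.

(1) Let $Y_l$ be the subspace in the first sum of (\ref{eq:dim}). The map $y\mapsto\sum_lc_ly_l$ on $\bigoplus_lY_l$ has rank at least $\delta(A)$. Its kernel contains $S\zeta$ whenever $\zeta_h\in Z_h$ for all $h$. Since $S$ is invertible, (\ref{eq:dim}) follows.

(2) Let $L$ map $(\zeta_h)_{h\in\cH}$ to the family of classes of $(S\zeta)_l$ in $\mathbb C^d/A_l$, $l\in\cV$. By the opening remark,
\begin{equation}\label{eq:L}
\delta(A)=\sum_l\dim A_l-\dim\ker L .
\end{equation}
Block $(l,h)$ of $L$ is $S_{lh}$ times the quotient map by $A_l$, and this map is defined over $\mathbb K$. Multiply each block column $h$ by a new indeterminate $x_h$, which does not change the rank. The nonzero scalars $x_hS_{lh}$, including $x_hS_{hh}=x_h$, are then algebraically independent over $\mathbb K$. Theorem~\ref{th:im} and (\ref{eq:L}) give subspaces $Z_h$ with equality in (\ref{eq:dim}).

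It remains to treat the case where $d=2$ and some $Z_h$ is a line $\Lambda$ spanned by no $f_i$. Let $r_0$ and $r_2$ be the values of the right hand side of (\ref{eq:dim}) after all the $Z_h$ equal to $\Lambda$ are replaced by $\{0\}$ and by $\mathbb C^2$, respectively. In a term of the first sum that involves $\Lambda$, the other summands add up to a subspace $Y\neq\Lambda$. Whether $Y$ has dimension 0, 1 or 2,
\[
\dim Y+2\le2\dim(Y+\Lambda).
\]
In the second sum, the two replacements average to the original value. Hence $r_0+r_2\le2\delta(A)$, and part (1) forces $r_0=\delta(A)$. We remove all such lines in this way, one after the other.
\end{proof}

\section{Stronger necessary conditions for the identification of a DAG}\label{sec:nec}

Theorem~\ref{th:old} examines one node at a time. Our first main result examines sets of edges and pairs of nodes.

\begin{theorem}\label{th:nec}
An EMP for a DAG is valid only if the following conditions hold.\\
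{\rm(P)} For all $F\subseteq\cE$ and all node sets $\Phi_h$, $h\in\cH$,
\[
|F|+\sum_{h\in\cH}\rB(\Phi_h)\le\sum_{l\in\cV}\rB\Big(F_l^-\cup\!\!\bigcup_{h\in\cH\cap\bN_l^-}\!\!\Phi_h\Big).
\]
{\rm(P$^*$)} For all $F\subseteq\cE$ and all node sets $\Psi_u$, $u\in\cU$,
\[
|F|+\sum_{u\in\cU}\rC(\Psi_u)\le\sum_{j\in\cV}\rC\Big(F_j^+\cup\!\!\bigcup_{u\in\cU\cap\bN_j^+}\!\!\Psi_u\Big).
\]
{\rm(T)} For every tied pair $(u,h)$, node $u$ is excited or node $h$ is measured.
\end{theorem}

\begin{proof}
Let $G$ be generic. Take $A_l=\spn\{b_j:j\in F_l^-\}$ and $Z_h=\spn\{b_j:j\in\Phi_h\}$. By Lemma~\ref{lem:test}(1), $\delta(A)=|F|$. By Lemma~\ref{lem:link}, inequality (\ref{eq:dim}) is then (P). Condition (P$^*$) is its dual.

Suppose that $(u,h)\in\cU\times\cH$ is tied. Let $\eta_j$, $j\in\bN_u^-$, and $\xi_l$, $l\in\bN_h^+$, equal 1 on one component of the bipartite graph and 0 elsewhere. Put $\Delta_{lj}=S_{lh}S_{uj}(\xi_l-\eta_j)$ for these $j$ and $l$. Then $\Delta_{lj}=0$ unless $j\to l$ is an edge. Some $\Delta_{lj}$ is nonzero, since otherwise all $\xi_l$ and $\eta_j$ would be equal. By (\ref{eq:rel}), $\sum_{l,j}\Delta_{lj}c_lb_j=0$, which contradicts Lemma~\ref{lem:test}(1).
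\end{proof}

We call (P) and (P$^*$) the {\it path inequalities}. The left hand side of (P) counts unknowns: the modules in $F$, and a perturbation of each unmeasured signal $w_h$ by the signals of $\Phi_h$. The right hand side counts the equations that these unknowns must satisfy at each node.

To draw consequences from (P) we use Rado's theorem \cite{rado}: one can choose linearly independent representatives of finitely many finite sets of vectors if and only if, for every $k$, any $k$ of the sets together span a space of dimension at least $k$.

\begin{lemma}\label{lem:sel}
Let $G$ be generic and let $\mathbb K$ be as in Lemma~\ref{lem:dim}(2). Let $Q\subseteq\cV$, and let $f_i$, $i\in Q$, be row vectors over $\mathbb K$ such that $\{f_i:i\in J\}$ has rank $\rB(J)$ for all $J\subseteq Q$. Suppose that $Q$ is partitioned into groups whose spans have dimension at most two and form a direct sum. For each edge $e$ of a set $F$, let $P_e\subseteq Q$ satisfy $b_{j_e}\in\spn\{b_i:i\in P_e\}$.

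If {\rm(P)} holds, there is a \emph{selection}: a choice of $i(e)\in P_e$ for which the matrices $c_{l_e}f_{i(e)}$, $e\in F$, are linearly independent.
\end{lemma}

\begin{proof}
Let $K\subseteq F$. Let $J_l$ be the union of the $P_e$ over the edges $e\in K$ with head $l$, and let $A_l=\spn\{f_i:i\in J_l\}$. By Rado's theorem it suffices to prove $\delta(A)\ge|K|$.

The number $\delta(A)$ is a sum of contributions of the groups. Apply Lemma~\ref{lem:dim}(2) to each group, in a basis chosen among its $f_i$, and add the results. This gives sets $\Phi_h\subseteq Q$ such that
\[
\delta(A)=\sum_l\rB\Big(J_l\cup\!\!\bigcup_{h\in\cH\cap\bN_l^-}\!\!\Phi_h\Big)-\sum_h\rB(\Phi_h).
\]
The rows $b_j$, $j\in K_l^-$, lie in the span of the $b_i$, $i\in J_l$. Replacing $J_l$ by $K_l^-$ therefore cannot increase the right hand side, and the resulting value is at least $|K|$ by (P).
\end{proof}

\begin{proposition}\label{pr:old}
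The path inequalities imply the following statements and their duals.\\
(1) Every set $\cN_l^-$ is linked from $\cB$.\\
(2) The three conditions of Theorem~\ref{th:old} hold.\\
(3) \emph{(Assignment condition.)} Each edge can be assigned to an excited node, which reaches its tail by a path containing no other excited node, so that the edges assigned to any one node have distinct heads that form a set linked to $\cC$.
\end{proposition}

\begin{proof}
(1) Take for $F$ the edges entering $l$, and all $\Phi_h$ empty.

(2) If $u$ is unexcited, every path from $\cB$ to $\bN_u^-$ meets $\cN_u^-$, so $\rB(\bN_u^-)\le|\cN_u^-|$. By (1), $\bN_u^-$ is then contained in no $\cN_l^-$. Thus sources and dources are excited, and dually sinks and dinks are measured. In particular $\rB(\{v\})=1$ for every node $v$. If $v\in\cU\cap\cH$, take for $F$ all edges at $v$, with $\Phi_v=\{v\}$ and the other $\Phi_h$ empty. The left hand side of (P) is $|\cN_v^-|+|\cN_v^+|+1$, and the right hand side is at most $|\cN_v^-|+|\cN_v^+|$, a contradiction.

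(3) Apply Lemma~\ref{lem:sel} with $F=\cE$, $Q=\cB$, distinct unit vectors $f_i$, and groups of one node. Let $P_e$ be the set of nodes to which $e$ may be assigned. The hypothesis on $b_{j_e}$ follows from (\ref{eq:rel}). By Lemma~\ref{lem:link}, a selection is precisely an assignment of the required kind.
\end{proof}

Statement (1) is the condition of \cite{hgb}. Statement (3) and its dual imply the necessary condition of \cite[Thm.~4.1]{lh2}, which was stated for networks with as many edges as excitation--measurement pairs and which allows arbitrary paths.

\smallskip
\noindent{\bf Example 1.} Consider the 8-node DAG with the 15 edges
\begin{gather*}
\{1,2,3\}\to\{4,5\},\qquad\{4,5\}\to\{6,7,8\},\\
1\to6,\qquad2\to7,\qquad3\to8,
\end{gather*}
where an arrow between sets stands for all edges from the first to the second. Excite $1,2,3,5$ and measure $4,6,7,8$. The relabeling $i\mapsto9-i$ turns this network into its dual.

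There are no dources or dinks. Assigning $4\to7$, $4\to8$ and $4\to6$ to the nodes 1, 2 and 3, and every other edge to its tail, satisfies the assignment condition. Every $\cN_l^-$ is linked from $\cB$.

The count of \cite{cheng1} is satisfied too: the $4\times4$ matrix $M$ has 15 nonconstant entries, and none of its minors of order $k\ge2$ vanishes. Indeed, any $k$ excited and $k$ measured nodes are joined by $k$ disjoint paths, namely $k-2$ of the edges $i\to i+5$, one path using node 4, and one using node 5.

Now let $F$ consist of the three edges entering 5 and the three edges leaving 4, and let $\Phi_5=\{4\}$. Then (P) would require $6+1\le3+1+1+1$. The EMP is therefore not valid.

\section{Necessary and sufficient conditions for two classes of EMPs}\label{sec:suf}

We now describe a class of EMPs for which the path inequalities are the only obstruction. Let $F\subseteq\cE$ and $R\subseteq\cU$; the basic case is $F=\cE$ and $R=\cU$. We use the following terms.
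\begin{itemize}
\item The {\it feeders} are the nodes outside $R$ that are tails of edges of $F$ or in-neighbors of nodes of $R$. They form the set $D$.
\item The {\it fan-out} of $u\in R$ is $|F_u^+|+|\cN_u^+\cap R|$.
\item $R_1$ is the set of nodes of $R$ from which a path inside $R$, possibly of length zero, leads to a node of fan-out at least two. We put $R_0=R\setminus R_1$.
\item The {\it clusters} are the connected components of the undirected graph on $D\cup R_1$ formed by the edges whose head is in $R_1$.
\item $S^R$ is the submatrix of $S$ with rows $R$ and columns $D\cup R$. Its bipartite graph $\Gamma_R$ joins row $u$ to column $j$ when $j\in\bN_u^-$.
\end{itemize}
A partition of an edge set into two nonempty parts is a {\it split} if the value of $\rB$ on the set of all tails is the sum of its values on the tails of the two parts, or if the same holds for $\rC$ and the heads.

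\begin{definition}\label{def:thin}
An edge set $F$ is \emph{thin upstream} if, for some $R\subseteq\cU$,\\
(a) $D$ is linked from $\cB$;\\
(b) no cluster contains more than two feeders;\\
(c) whenever row $u$ lies on a cycle of $\Gamma_R$, all in-neighbors of $u$ are measured.\\
The dual property is called \emph{thin downstream}. An EMP is \emph{thin} if $\cE$ can be cut, by zero or more successive splits, into sets that are each thin upstream or thin downstream.
\end{definition}

Item (a) is automatic when $R=\cU$. Item (b) places no restriction on the nodes of $R_0$.

\begin{theorem}\label{th:thin}
A thin EMP for a DAG is valid if and only if it satisfies the path inequalities {\rm(P)} and {\rm(P$^*$)}.
\end{theorem}

\begin{proof}
Necessity is part of Theorem~\ref{th:nec}. For sufficiency, let $G$ and $\tilde G$ be generic with $\tilde M=M$. By Lemma~\ref{lem:test}(2) it suffices to show that the matrices $c_{l_e}\tilde b_{j_e}$ are independent.

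By Lemma~\ref{lem:link}, the two parts of a split use independent subspaces of rows $\tilde b_j$ or of columns $c_l$. Independence on each part thus implies independence on their union. Duality, with $G$ and $\tilde G$ exchanged, transposes the matrices in question. So we need only treat a set $F$ that is thin upstream.

{\it Step 1: replacing the rows $\tilde b_j$.} Suppose that row $u$ lies on a cycle of $\Gamma_R$. By (c) and Proposition~\ref{pr:old}(2), all nodes $j\in\bN_u^-$ are measured. For these nodes $b_j$ is a row of $M$, so $\tilde b_j=b_j$. The $b_j$, $j\in\cN_u^-$, are independent by Proposition~\ref{pr:old}(1). It follows from (\ref{eq:rel}) that $S$ and $\tilde S$ have the same row $u$.

Define a third set of weights on the edges $j\to u$ with $u\in R$. Put $G^\circ_{uj}=G_{uj}$ if $j$ is measured. For the remaining edges, choose numbers $G^\circ_{uj}$ that are algebraically independent over the weights of $G$. Let $f_j$, $j\in D$, be the unit row vectors of $\mathbb C^D$, and define recursively
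\[
f_u=\sum_{j\in\cN_u^-}G^\circ_{uj}f_j,\qquad u\in R .
\]
By (a), each of the families $(b_j)$, $(\tilde b_j)$ and $(f_j)$, indexed by $D\cup R$, has rank $|D|$. Its linear relations are therefore spanned by the rows of the corresponding matrix $S^R$.

These three matrices have the same zero pattern. By (c) and the first paragraph, they differ only at entries that are bridges of $\Gamma_R$. A bridge entry can be multiplied by any $\theta\ne0$ without changing another entry: on the side of the bridge that contains its row, multiply all rows by $\theta$ and all columns by $1/\theta$. The three matrices thus differ only by nonzero row and column scalings.

Consequently, the three families agree up to linear isomorphisms and nonzero scalings of individual vectors. Hence $\{f_j:j\in J\}$ has rank $\rB(J)$ for $J\subseteq D\cup R$, and it suffices to show that the matrices $c_{l_e}f_{j_e}$, $e\in F$, are independent.

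{\it Step 2: finding a selection.} Put $Q=D\cup R_1$, and let $\mathbb K$ be generated by the weights $G^\circ_{uj}$. The weights of $G$ on the edges leaving $\cH$ are algebraically independent over $\mathbb K$. All in-neighbors of $R_1$ lie in $Q$, so $f_i$, for $i\in Q$, is supported on the feeders in the cluster of $i$. By (b), the clusters can serve as the groups of Lemma~\ref{lem:sel}.

If $j_e\in Q$, let $P_e=\{j_e\}$. If $j_e\in R_0$, let $P_e$ consist of the nodes of $Q$ that reach $j_e$ by a path whose other nodes lie in $R_0$. By (\ref{eq:rel}), $b_{j_e}\in\spn\{b_i:i\in P_e\}$. Lemma~\ref{lem:sel} gives a selection $i(e)$.

{\it Step 3: from the selection to the edges.} The relations among the $c_l$ involve only weights of edges leaving $\cH$. After a linear isomorphism, we may therefore assume that the $c_l$ have entries in the field generated by those weights. The entries of $c_{l_e}f_{j_e}$ are then polynomials in the $G^\circ_{uj}$ with $u\in R_0$, and these numbers are algebraically independent over the field of coefficients. It is enough to find one substitution for them that makes the matrices independent.

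For each $e$ with $j_e\in R_0$, choose a path from $i(e)$ to $j_e$ through $R_0$. Since the nodes of $R_0$ have fan-out at most one, the paths of distinct edges of $F$ share no node of $R_0$. Give weight 1 to the edges of these paths, and weight 0 to all other edges with head in $R_0$. The $f_i$, $i\in Q$, do not change, and $f_{j_e}$ becomes $f_{i(e)}$. The resulting matrices are independent because $i(e)$ is a selection.
\end{proof}

The following cases can be recognized by inspection. In the first two, the measured set is arbitrary.

\begin{corollary}\label{cor:cases}
In each of the following cases, and in their duals, an EMP for a DAG is thin. It is then valid if and only if the path inequalities hold.\\
(1) Every unexcited node has at most one in-neighbor. This includes full excitation.\\
(2) The sets $\bN_u^-$, $u\in\cU$, are pairwise disjoint, and every unexcited node has at most two in-neighbors or only one out-neighbor.\\
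(3) Every unexcited node $u$ has only one out-neighbor, and all nodes of $\bN_u^-$ are measured.\\
(4) The underlying undirected graph is a tree, and conditions (1) and (2) of Theorem~\ref{th:old} hold.\\
In case (3), validity is also equivalent to the assignment condition alone.
\end{corollary}

\begin{proof}
In cases (1) and (2), take $F=\cE$ and $R=\cU$. Then $\Gamma_R$ is a forest, and a cluster has at most one feeder in case (1) and at most two in case (2).

In case (3), the column $c_u$ of an unexcited node occurs in no relation (\ref{eq:rel}). The edges entering $u$ can therefore be split off, and they form a set that is thin downstream with $R=\emptyset$. The remaining edges have excited heads. They form a set $F$ that is thin upstream with $R=\cU$ and $R_1=\emptyset$.

Suppose now that the assignment condition holds in case (3). The edges entering $u\in\cU$ are assigned to distinct nodes. The corresponding paths are disjoint, because unexcited nodes have one out-neighbor. So $\cN_u^-$ is linked from $\cB$, and the matrices $c_u\tilde b_j$, $j\in\cN_u^-$, are independent. This is also all that Step 1 still requires for $F$. The assignment is a selection for $F$, and Step 3 completes the proof of validity. The converse is Proposition~\ref{pr:old}(3).

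In case (4), a single edge is thin with $R=\emptyset$. It suffices to show that any set $F$ with at least two edges has a split. Suppose that it has none. Let $R$ be the set of nodes that reach a tail of $F$ by a path inside $\cU$. Consider the undirected graph on $\cV$ formed by the edges with head in $R$. By (\ref{eq:rel}), the row $b_j$ of a tail is a combination of rows of excited nodes in the component of $j$. The rows of excited nodes are independent, so all tails lie in one component. Dually, all heads are connected by edges with unmeasured tails.

Let $j\to l$ belong to $F$. By duality we may assume that another edge of $F$ lies on the side of $l$ in the tree. The path between the two tails uses $j\to l$, so $l\in R$. Hence $l$ is unexcited, and a directed path from $l$ ends with an edge of $F$. This is the only path between $l$ and the head of that edge, so $l$ is also unmeasured, a contradiction.
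\end{proof}

Case (2) extends the notion of a dource to a prescribed set of sensors. Fix $\cC$ such that $(\cV,\cC)$ is valid, and let $u$ be an internal node with at most two in-neighbors or only one out-neighbor. Adding excitations preserves validity. Hence $u$ is excited in every valid EMP with measured set $\cC$ {\it if and only if} $(\cV\setminus\{u\},\cC)$ violates a path inequality.

Our second class has no restriction on degrees.

\begin{theorem}\label{th:pair}
Consider an EMP for a DAG in which the sets $\bN_u^-$, $u\in\cU$, are pairwise disjoint, and the sets $\bN_h^+$, $h\in\cH$, are pairwise disjoint. It is valid if and only if the conditions of Theorem~\ref{th:old} and condition {\rm(T)} hold.
\end{theorem}

\begin{proof}
Only sufficiency remains to be proved. Let $G$ and $\tilde G$ be generic, and let $CT\Delta\tilde TB=0$ with $\Delta$ supported on the edges. By Lemma~\ref{lem:test}(2) it suffices to show that $\Delta=0$.

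The matrix $T\Delta\tilde T$ is the sum of a matrix supported on the columns $\cU$ and a matrix supported on the rows $\cH$. Multiplying by $S$ on the left and by $\tilde S$ on the right gives numbers $X_{lu}$ and $Y_{hj}$ such that
\[
\Delta_{lj}=\sum_{u\in\cU}X_{lu}\tilde S_{uj}+\sum_{h\in\cH}S_{lh}Y_{hj}.
\]
By disjointness, each sum has at most one nonzero term.

Suppose that $l$ lies in no $\bN_h^+$. Since $u\in\cU$ is neither a source nor a dource, some $j\in\bN_u^-$ has no edge to $l$. Then $\Delta_{lj}=0$ gives $X_{lu}=0$. So row $l$ of $\Delta$ vanishes. Dually, column $j$ vanishes if $j$ lies in no $\bN_u^-$.

Finally, fix $u\in\cU$ and $h\in\cH$. For $j\in\bN_u^-$ and $l\in\bN_h^+$ we have $\Delta_{lj}=S_{lh}\tilde S_{uj}(\xi_l-\eta_j)$, where $\xi_l=X_{lu}/S_{lh}$ and $\eta_j=-Y_{hj}/\tilde S_{uj}$. Thus $\xi_l=\eta_j$ whenever $j\to l$ is not an edge. Since $(u,h)$ is not tied, all these numbers are equal, and this block of $\Delta$ vanishes.
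\end{proof}

In particular, the conditions of Theorem~\ref{th:nec} characterize validity on every DAG when $|\cU|+|\cH|\le2$: either one of the two sets is empty and Corollary~\ref{cor:cases}(1) or its dual applies, or Theorem~\ref{th:pair} applies. Dources and dinks settle the case $|\cU|+|\cH|=1$ \cite{mgb2}.

\smallskip
\noindent{\bf Example 2.} The number two in Definition~\ref{def:thin}(b) cannot be raised to three. Consider the DAG with edges
\begin{gather*}
\{1,2,3\}\to4,\qquad5\to\{6,7,8\},\\
\{1,2\}\to\{5,6\},\qquad\{3,4\}\to\{7,8\},
\end{gather*}
and let $\cU=\{4\}$ and $\cH=\{5\}$. With $F=\cE$ and $R=\cU$, items (a) and (c) hold, and the largest cluster has three feeders. The pair $(4,5)$ is tied, with components $\{1,2,7,8\}$ and $\{3,4,5,6\}$. So the EMP is not valid.

The path inequalities hold nevertheless. Here $\rB(J)=|J|$, except that $\rB(J)=|J|-1$ when $J\supseteq\{1,2,3,4\}$. Every $\cN_l^-$ is linked from $\cB$. By submodularity of rank, (P) follows if
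\[
\sum_{l=5}^8\big[\rB(\cN_l^-\cup\Phi)-|\cN_l^-|\big]\ge\rB(\Phi)\quad\text{for all }\Phi .
\]
Each node of $\Phi\cap\{5,\dots,8\}$ adds one to the right hand side and one to the term $l=5$, so we may assume $\Phi\subseteq\{1,2,3,4\}$. The terms $l=5,6$ equal one unless $\Phi\subseteq\{1,2\}$, and the terms $l=7,8$ equal one unless $\Phi\subseteq\{3,4\}$. The sum is thus at least 2 if $\Phi\ne\emptyset$, and it is 4 if $|\Phi|\ge3$. This proves (P), and (P$^*$) follows by the relabeling $i\mapsto9-i$.

\section{Testing and constructing a valid EMP for a DAG}\label{sec:emp}

There are exponentially many path inequalities, but for a thin EMP they need not be listed. We assume that the thin edge sets and their sets $R$ are given. In cases (1)--(3) of Corollary~\ref{cor:cases} they were written down in its proof.

\smallskip
\noindent{\bf Procedure for testing a thin EMP.}

1) Check that $\cB\cup\cC=\cV$. Check by maximum flows that every $\cN_l^-$ is linked from $\cB$ and every $\cN_l^+$ is linked to $\cC$.

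2) For each set that is thin upstream, form the sets $P_e$ of Step 2 and search for a selection. Proceed dually for the other sets.

3) Accept if all checks succeed and all selections exist.

\begin{proposition}
Given a thin EMP for a DAG with its decomposition, the procedure accepts if and only if the EMP is valid. It can be carried out in deterministic polynomial time.
\end{proposition}

\begin{proof}
A valid EMP is accepted by Proposition~\ref{pr:old} and Step 2 of the proof of Theorem~\ref{th:thin}. Conversely, Steps 1 and 3 use only the checks in 1) and the existence of a selection.

A selection is a common independent set of size $|F|$ of two matroids on the pairs $(e,i)$, $i\in P_e$. The first allows one pair per edge, and the second is given by linear independence of the $c_{l_e}f_i$. Matroid intersection \cite{edm} requires polynomially many independence tests, each of which amounts to computing $\delta(A)$ for every cluster.

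By Lemma~\ref{lem:dim}, $\delta(A)$ depends on the $f_i$ only through the ranks of their subsets, which are given by $\rB$. After the checks in 1), no $f_i$ is zero. In a cluster with two feeders we may thus replace the vectors of the $k$th parallel class by $(1,k)$, and in a cluster with one feeder by the scalar 1. The matrix $L$ of (\ref{eq:L}) then has small integer blocks, and the algorithm of \cite[Thm.~1.1]{hi} computes its rank in deterministic polynomial time.
\end{proof}

\noindent{\bf Comments}
\begin{itemize}
\item To construct a valid EMP, start with all nodes excited and measured and remove signals one at a time. Keep a removal if the new EMP falls under Corollary~\ref{cor:cases} or Theorem~\ref{th:pair} and passes the corresponding test.
\item The result need not be minimal. It can be compared with the following bound.
\end{itemize}

\begin{proposition}\label{pr:card}
Consider a DAG with $f$ sources and $s$ sinks. Let $X$ be the set of internal nodes that are not dources, and $Y$ the set of those that are not dinks. Let $\mu$ be the size of a maximum matching in the bipartite graph of tied pairs in $X\times Y$. Every valid EMP has cardinality at least
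\[
2n-f-s-|X|-|Y|+\mu .
\]
The bound is attained if the sets $\bN_u^-$, $u\in X$, are pairwise disjoint and the sets $\bN_h^+$, $h\in Y$, are pairwise disjoint.
\end{proposition}

\begin{proof}
The cardinality is $2n-f-s-|\cU|-|\cH|$. In a valid EMP, $\cU\subseteq X$ and $\cH\subseteq Y$ form an independent set of the bipartite graph, by (T). By K\"onig's theorem the largest such set has $|X|+|Y|-\mu$ elements. Under the disjointness assumption it defines a valid EMP, by Theorem~\ref{th:pair}.
\end{proof}

In Example 2, node 4 is a dink and node 5 is a dource, with $X=\{4\}$, $Y=\{5\}$ and $\mu=1$. Theorem~\ref{th:old} allows cardinality 8, whereas Proposition~\ref{pr:card} shows that the minimum is 9.

\smallskip
\noindent{\bf The assignment condition applied to a family of dense DAGs.}
Take $m\geq1$ sources, $p$ sinks and $k$ hubs, with $1\le k\le p$. Each hub is fed by all sources and feeds all sinks. For each sink $l$, add $d_l$ relays, each of which is fed by all sources and feeds only $l$. Excite the sources and hubs, and measure the relays and sinks. This EMP has cardinality $n$ and falls under Corollary~\ref{cor:cases}(3).

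Only the edges leaving relays offer a choice, and each of them must be assigned to a source. The edges assigned in this way to one source must end at distinct sinks, and they must leave $k$ sinks free for the paths from the hubs. This requires
\[
d_l\le m\ \text{ for all }l,\qquad\sum_ld_l\le m(p-k).
\]
Conversely, if these inequalities hold, list the relays sink by sink and deal them to the sources in cyclic order. The EMP is therefore valid, and then minimal, exactly when the inequalities hold.

\section{Conclusions}\label{sec:con}

The requirements on sources, sinks, dources and dinks found in \cite{bgh,mgb} are consequences of a family of path inequalities that every valid EMP for a DAG satisfies. For thin EMPs these inequalities are also sufficient, and they can be tested in polynomial time once the decomposition is given. Tied pairs are a further obstruction, which the inequalities do not always detect. Together with the conditions of \cite{mgb}, they decide validity under the disjointness assumptions of Theorem~\ref{th:pair}. Outside these two classes we have proved necessity only.

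\end{document}
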